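# From Small Bisimulation Distance to Exact Bisimilarity in Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimilar states of a Markov decision process (MDP) stay close in the bisimulation metric when the MDP is perturbed. We ask whether all close states arise in this way. For two states at distance $\varepsilon$ in an $n$-state MDP, we determine how much the rewards and transition probabilities must be changed, in expected discounted total, to make the states exactly bisimilar. For $\varepsilon\ge\exp(-n^{0.9})$, the worst-case cost is, up to constant factors, an explicit power of $\log n/\log(1/\varepsilon)$, with a logarithmic correction at one critical discount factor. Thus no polynomially small distance guarantees a cheap repair, and every superpolynomially small distance does. For sparse MDPs we give a bound independent of $n$, which is sharp at the usual discount factors.

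## 1 Introduction

Bisimulation identifies states of an MDP that have equal rewards and equal probabilities of moving to each equivalence class (Larsen & Skou, 1991; Givan et al., 2003). Estimated parameters rarely satisfy such equalities, and there are two standard ways to relax them. Dean, Givan and Leach (1997) look for a partition on which they hold approximately, that is, one which is an exact bisimulation of a nearby MDP. Ferns, Panangaden and Precup (2004) replace the partition by a metric $d_{fix}$, and argue for it on the ground that perturbed bisimilar states remain close.

We study the converse. If $d_{fix}(s,t)$ is small, is there a nearby MDP, on the same states, in which $s$ and $t$ are bisimilar? We call such an MDP a *repair*. If cheap repairs always existed, the metric would be detecting exact symmetries blurred by noise. If they do not, it detects a further kind of similarity.

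The closest earlier work concerns perturbations that are small at every state. Kiefer and Tang (2021) show that minimizing the bisimulation quotient of a Markov chain over such perturbations is NP-hard. They also show that merging states linked by $\varepsilon$-bisimilarity can require a perturbation much larger than $\varepsilon$. Spork et al. (2024) prove that bisimilarity after an $\varepsilon$-perturbation is strictly finer than $\varepsilon$-bisimilarity. Fatmi et al. (2026) characterize when the undiscounted metric is continuous at a bisimilar pair, which is the forward direction. We know of no earlier converse for $d_{fix}$.

We charge each change according to how soon and how often a policy can encounter it. Let $c_T$ be the discount of the metric and $A$ the set of actions. In the usual case $c_T|A|>1$, and for $\exp(-n^{0.9})\le\varepsilon\le 1/n$, the worst-case cost of repairing a pair at distance at most $\varepsilon$ has order

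$$\left(\frac{\log n}{\log(1/\varepsilon)}\right)^{\alpha},\qquad \alpha=\frac{\log(1/c_T)}{\log|A|}.$$

We also determine the order when $c_T|A|\le1$, which includes Markov chains. In particular, states at distance $n^{-100}$ can need a repair of constant cost. If every transition has a bounded number of outcomes, then $\log n$ can be replaced by $\log\log(1/\varepsilon)$.

The upper bounds use the random partitions of Calinescu, Karloff and Rabani (2001), with the harmonic-sum analysis of Fakcharoenphol, Rao and Talwar (2003). The lower bounds use a long delay line whose contents survive scattered modifications. It is protected by the restoring organs of fault-tolerant computation (von Neumann, 1956; Pippenger, 1985).

Sections 2 and 3 define repairs and relate them to partitions. Section 4 proves the upper bounds and Section 5 the matching lower bounds. Section 6 uses a small example to treat fixed $n$, and Section 7 lists what remains open.

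## 2 Background

A finite MDP $M$ has states $S$, actions $A$, rewards $r_x^a\in[0,1]$ and transition distributions $P_x^a$. Write $TV$ for total variation distance. For a partition $\Pi$ of $S$, put

$$TV_\Pi(P,Q)=\tfrac12\sum_{C\in\Pi}|P(C)-Q(C)|.$$

The partition is a *bisimulation* if $r_x^a=r_y^a$ and $TV_\Pi(P_x^a,P_y^a)=0$ for all $a$ and all $x,y$ in a common block. Bisimilarity, $\sim$, is the coarsest bisimulation.

Fix $c_R,c_T>0$ with $c_R+c_T\le1$. The metric $d=d_{fix}$ of Ferns et al. (2004) is the least $[0,1]$-valued semimetric satisfying

$$d(x,y)=\max_a\big(c_R|r_x^a-r_y^a|+c_T\,T_K(d)(P_x^a,P_y^a)\big).\tag{1}$$

Here $T_K(d)(P,Q)$ is the least value of $\mathbb E\,d(u,v)$ over couplings $(u,v)$ of $P$ and $Q$. The metric vanishes exactly on bisimilar pairs. Their second metric is

$$d_\sim(x,y)=\max_a\big(c_R|r_x^a-r_y^a|+c_T\,TV_{S/\sim}(P_x^a,P_y^a)\big).$$

We need one consequence of (1). Suppose the runs from $x$ and $y$ can be coupled step by step so that, whatever common actions are taken, their rewards agree for $m$ steps. Then $d(x,y)\le c_T^m$, by induction on $m$.

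Throughout, $0<\varepsilon<1$ and $\ell=\ln(1/\varepsilon)$. Implied constants may depend on $|A|$, $c_R$ and $c_T$.

## 3 Repairs

Let $M'$ have the same states and actions as $M$. Its *change* at $(x,a)$ is

$$e_x^a=\max\{|r_x^a-r_x'^a|,\ TV(P_x^a,P_x'^a)\}\in[0,1].$$

Let $W$ be the optimal value function of $M$ with rewards $e$ and discount $c_T$:

$$W(x)=\max_a\Big(e_x^a+c_T\sum_uP_{xu}^aW(u)\Big).$$

Thus $W(x)$ is the largest expected discounted change that a policy can encounter from $x$.

**Definition 3.1.** The *repair cost* $\mathrm{rep}(s,t)$ is the infimum of $W(s)+W(t)$ over all $M'$ in which $s\sim t$. Let $\omega(n,\varepsilon)$ be its supremum over pairs with $d(s,t)\le\varepsilon$ in MDPs with at most $n$ states. Let $\omega_b(\varepsilon)$ be the same supremum over MDPs of any size in which each $P_x^a$ has at most $b$ outcomes.

If $\Pi$ is the bisimilarity partition of $M'$ and $x\sim y$ in $M'$, the triangle inequality gives

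$$\max\{|r_x^a-r_y^a|,\ TV_\Pi(P_x^a,P_y^a)\}\le e_x^a+e_y^a.\tag{2}$$

Conversely, every partition yields a repair. The next lemma is essentially the centroid characterization of Spork et al. (2024).

**Lemma 3.2.** *Let $\sigma:S\to S$ be any map and $\Pi$ the partition into its fibers. There is an $M'$ in which $\Pi$ is a bisimulation and*

$$e_x^a=\max\{|r_x^a-r_{\sigma(x)}^a|,\ TV_\Pi(P_x^a,P_{\sigma(x)}^a)\}.$$

*Proof.* Give $x$ the rewards and block probabilities that $\sigma(x)$ has in $M$. To do so, scale $P_x^a$ down on each block with a surplus, and add the missing mass to one state of each block with a deficit. This moves exactly the stated mass. States in one fiber now have equal rewards and block probabilities. □

**Lemma 3.3.** *Let $\beta>0$. Suppose every $u\in U$ shares its block of $\Pi$ with all $v$ such that $d(u,v)<\beta$. Then*

$$TV_\Pi(P_x^a,P_y^a)\le P_x^a(S\setminus U)+\frac{d(x,y)}{c_T\beta}.$$

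*Proof.* By (1), some coupling $(u,v)$ of the two distributions has $\mathbb E\,d(u,v)\le d(x,y)/c_T$. The blocks of $u$ and $v$ differ only if $u\notin U$ or $d(u,v)\ge\beta$. Apply Markov's inequality. □

The repair cost lies between the two metrics of Section 2. The first inequality below expresses the robustness of $d_{fix}$, and it is the one whose converse we seek.

**Proposition 3.4.** $\displaystyle d_{fix}(s,t)\le\mathrm{rep}(s,t)\le\frac{2\,d_\sim(s,t)}{(1-c_T)\min(c_R,c_T)}.$

*Proof.* In the disjoint union of $M$ and a repair $M'$, let $D(x)$ be the distance between the two copies of $x$. Couple their transitions so that they go to copies of one state with probability at least $1-e_x^a$. Since $d\le1$, equation (1) gives

$$D(x)\le\max_a\Big((c_R+c_T)e_x^a+c_T\sum_uP_{xu}^aD(u)\Big).$$

Iterating yields $D\le W$. The copies of $s$ and $t$ in $M'$ are at distance zero, so $d(s,t)\le W(s)+W(t)$.

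For the second inequality, let $\sigma$ send each bisimilarity class to one of its members, except that the class of $t$ is sent to $\sigma(s)$. Lemma 3.2 makes every change at most $d_\sim(s,t)/\min(c_R,c_T)$. □

Our bounds are stated through the increasing function

$$\Phi(\eta)=\sum_{j\ge0}c_T^j\min(1,|A|^j\eta).$$

It satisfies $\Phi(\lambda\eta)\le\lambda\Phi(\eta)$ for $\lambda\ge1$. Summing the geometric series shows that, for $0<\eta\le1/2$,

$$\Phi(\eta)\asymp\begin{cases}\eta&\text{if }c_T|A|<1,\\ \eta\ln(1/\eta)&\text{if }c_T|A|=1,\\ \eta^\alpha&\text{if }c_T|A|>1.\end{cases}$$

## 4 Upper Bounds

We cluster states around seeds, choosing both the order of the seeds and the radius at random. The radius ranges over about $\ell$ scales, and for a given state only about $\ln n$ of them cause trouble.

### 4.1 Random Seeds

The following construction repairs all close pairs at once.

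**Theorem 4.1.** *Let $Z\subseteq S$ have $m\ge2$ elements. There is a random $M'$ in which any two states of $Z$ at distance at most $\varepsilon$ are bisimilar, and such that*

$$\mathbb E\,e_x^a=O(\ln m/\ell)$$

*whenever $x\in Z$ and $P_x^a(Z)=1$.*

*Proof.* If $\ell<2\ln(m/c_R)$, the bound is trivial and we set all rewards to zero. Otherwise $\Lambda=\ln(c_R/(m\varepsilon))\ge\ell/2$.

Give each pair of states the length $d$, except that pairs in $Z$ at distance at most $\varepsilon$ get length zero. Let $\tilde d$ be the resulting shortest-path semimetric. A simple path uses fewer than $m$ of the shortened edges, so

$$\tilde d\le d\le\tilde d+m\varepsilon.$$

Write $B(x,\rho)=\{z\in Z:\tilde d(x,z)\le\rho\}$.

Draw $\rho\in[m\varepsilon,c_R]$ with density $1/(\Lambda\rho)$, and independently order $Z$ uniformly at random. Let $\sigma(x)$ be the first element of $B(x,\rho)$, or $x$ itself if this set is empty. Let $M'$ be given by Lemma 3.2. Two states of $Z$ at distance at most $\varepsilon$ have the same nonempty ball, so they are bisimilar in $M'$.

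Let $U$ consist of those $u\in Z$ for which the first element of $B(u,3\rho/2)$ lies in $B(u,\rho/2)$. If $u\in U$ and $d(u,v)<\rho/2$, then

$$B(u,\rho/2)\subseteq B(v,\rho)\subseteq B(u,3\rho/2),$$

so $\sigma(v)=\sigma(u)$. Lemma 3.3 therefore applies with $\beta=\rho/2$. The reward at $x$ changes by at most $d(x,\sigma(x))/c_R\le d(x,\sigma(x))/\rho$. Hence

$$e_x^a\le P_x^a(S\setminus U)+\frac{2}{c_T}\cdot\frac{\tilde d(x,\sigma(x))+m\varepsilon}{\rho}.\tag{3}$$

Fix $u\in Z$. List $Z$ as $z_1=u,z_2,\dots,z_m$ so that $\delta_i=\tilde d(u,z_i)$ is nondecreasing. For $z_i$ to be the first element of a ball around $u$, it must precede $z_1,\dots,z_{i-1}$. This has probability $1/i$, independently of $\rho$. Therefore

$$\mathbb E\,\frac{\tilde d(u,\sigma(u))}{\rho}\le\sum_{i:\,\delta_i>0}\frac1i\int_{\delta_i}^\infty\frac{\delta_i}{\rho}\,\frac{d\rho}{\Lambda\rho}\le\frac{\ln m}{\Lambda}.$$

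If $u\notin U$, the first element $z_i$ of $B(u,3\rho/2)$ satisfies $2\delta_i/3\le\rho<2\delta_i$. Thus

$$\Pr(u\notin U)\le\sum_{i\ge2}\frac1i\cdot\frac{\ln3}{\Lambda}\le\frac{\ln3\,\ln m}{\Lambda}.$$

Finally, $\mathbb E(m\varepsilon/\rho)\le1/\Lambda$. Substituting these three estimates into (3) gives $\mathbb E\,e_x^a\le6\ln m/(c_T\Lambda)$. □

### 4.2 The Cost Along a Policy

The policy in the definition of $W$ may depend on the repair and steer towards its changes. This is the source of the function $\Phi$.

**Theorem 4.2.** *For all $n\ge2$ and all $\varepsilon$,*

$$\omega(n,\varepsilon)=O\big(\Phi(\ln n/\ell)\big).$$

*For each fixed $b$ and all $\ell\ge3$,*

$$\omega_b(\varepsilon)=O\big(\Phi(\ln\ell/\ell)\big).$$

*Proof.* We may assume $s\ne t$. Put $w_0(x)=\max_ae_x^a$ and $w_{j+1}(x)=\max_a\sum_uP_{xu}^aw_j(u)$. Then $w_j\le1$. Also $w_j(x)$ bounds the expected change met at time $j$ under any policy, so $W\le\sum_jc_T^jw_j$.

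Apply Theorem 4.1 with $Z=S$, and let $\eta=O(\ln n/\ell)$ be its bound. Replacing each maximum by a sum gives $\mathbb E\,w_j(x)\le|A|^{j+1}\eta$. Hence

$$\mathbb E\,(W(s)+W(t))\le2\Phi(|A|\eta),$$

and some outcome costs at most this much.

For the second bound, let $H=\lceil\ln\ell/\ln(1/c_T)\rceil$. Take for $Z$ the states reachable from $s$ or $t$ in at most $H$ steps. Then $|Z|\le2(b|A|+1)^H$, so $\eta=O(\ln\ell/\ell)$. For $j<H$, the quantities $w_j(s)$ and $w_j(t)$ involve only states of $Z$ whose successors lie in $Z$, so the same estimate applies to them. The terms with $j\ge H$ contribute $O(c_T^H)=O(1/\ell)$, which is within the claimed bound. □

## 5 Lower Bounds

We need two states whose difference stays hidden for a long time and cannot be erased cheaply. Long disjoint paths would hide it, but a repair could cut each path at a different place. We therefore mix the paths at every step, using maps that reveal nothing about the hidden difference.

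### 5.1 A Fault-Tolerant Delay Line

Let $R\ge2$, let $G=(\mathbb Z/2^R\mathbb Z)^2$, and let $\mu$ be the uniform measure on $G$. For $0\le i\le R$, write $z\equiv_iz'$ if $z$ and $z'$ agree modulo $2^i$ in both coordinates.

**Lemma 5.1.** *There is an absolute constant $K$ such that, for every $R$, there are permutations $g_1,\dots,g_K$ of $G$ with the following properties.*

1. *For all $i$ and $k$, we have $z\equiv_iz'$ if and only if $g_kz\equiv_ig_kz'$.*
2. *Let $N(E)$ be the set of $z$ such that $g_kz\in E$ for at least $K/4$ indices $k$. If $\mu(E)\le1/8$, then $\mu(N(E))\le\mu(E)/4$.*

*Proof.* The construction is in the first appendix. □

Let $\varphi$ be the permutation of $G$ that rotates the binary digits of each coordinate, sending $u$ to $\lfloor u/2\rfloor+2^{R-1}(u\bmod2)$. For $0\le i<R$,

$$z\equiv_{i+1}z'\iff z\equiv_1z'\ \text{ and }\ \varphi z\equiv_i\varphi z'.\tag{4}$$

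The *delay line* has states $(j,z,k)$, where $j\in\mathbb Z/L\mathbb Z$ is the *phase*, $z\in G$ and $1\le k\le K$. Its reward, under every action, is a multiple of $1/(4K)$ that encodes the pair $(z\bmod2,\,k)$ injectively.

Put $\varphi_0=\varphi$, and let $\varphi_j$ be the identity for $j\ne0$. A distinguished action $a_0$ draws $q\in\{1,\dots,K\}$ uniformly and moves

$$(j,z,k)\longrightarrow(j+1,\ g_q\varphi_jz,\ q).$$

It carries the uniform distribution on one phase to the uniform distribution on the next. Each other action, specified later, either acts like $a_0$ or has a transition distribution that depends only on the phase.

**Lemma 5.2.** *If $z\equiv_{R-1}z'$, then $d((j,z,k),(j,z',k))\le c_T^{(R-2)L}$.*

*Proof.* Give the two runs the same random choices. An action whose distribution depends only on the phase makes them coincide. Until then, Lemma 5.1(1) and (4) show that the number of agreeing low digits can drop only at a rotation, and then by at most one. The first $(R-2)L$ steps contain at most $R-2$ rotations. So the lowest digits, and hence the rewards, agree throughout these steps. □

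Split $G$ into halves $G^0$ and $G^1$ according to the highest digit of the first coordinate. Let $U^0$ and $U^1$ be uniform on the states of phase $0$ with $z\in G^0$ and $z\in G^1$, respectively. Put $\kappa=1/(128K^2)$.

The next lemma says that these two distributions remain distinguishable even if every phase is changed by a small constant. The constant depends on neither $L$ nor $R$.

**Lemma 5.3.** *Let $M$ contain the delay line, and let $M'$ have bisimilarity partition $\Pi$. If the average of $e^{a_0}$ over each phase is at most $\kappa$, then $TV_\Pi(U^0,U^1)\ge3/4$.*

*Proof.* Here $\sim$ refers to $M'$, while $P$ denotes the transitions of $M$ under $a_0$. Put $\tau=1/(8K)$. Let $F_j$ be the set of $z$ such that $e^{a_0}_{(j,z,k)}\ge\tau$ for some $k$. Markov's inequality gives $\mu(F_j)\le K\kappa/\tau=1/16$. Distinct rewards differ by at least $2\tau$, so (2) yields

$$(j,z,k)\sim(j,z',k')\ \text{ and }\ z,z'\notin F_j\quad\Longrightarrow\quad z\equiv_1z'\ \text{ and }\ k=k'.\tag{5}$$

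Say that phase $j$ *determines $i$ digits* if there is a set $E\supseteq F_j$ with $\mu(E)\le1/8$ such that

$$(j,z,k)\sim(j,z',k')\ \text{ and }\ z,z'\notin E\quad\Longrightarrow\quad z\equiv_iz'.$$

Every phase determines $0$ digits. Suppose phase $j+1$ determines $i<R$ digits, with exceptional set $E$. Put

$$E'=F_j\cup\varphi_j^{-1}(N(E)),\qquad\text{so that}\qquad\mu(E')\le\tfrac1{16}+\tfrac1{32}\le\tfrac18.$$

Consider $x=(j,z,k)\sim x'=(j,z',k')$ with $z,z'\notin E'$. Call a state of phase $j+1$ *sound* if its $G$-component is outside $E$. Both $x$ and $x'$ move to a sound state with probability greater than $3/4$.

Let $C$ be the union of the classes of the sound successors of $x$. By (2),

$$P_{x'}(C)>\tfrac34-2\tau\ge\tfrac14.$$

So $C$ contains a sound successor of $x'$. That is, for some $q$ and $q'$,

$$(j+1,\ g_q\varphi_jz,\ q)\sim(j+1,\ g_{q'}\varphi_jz',\ q'),$$

with both states sound. Since $E\supseteq F_{j+1}$, implication (5) gives $q=q'$. The hypothesis on phase $j+1$ and Lemma 5.1(1) then give $\varphi_jz\equiv_i\varphi_jz'$.

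If $j\ne0$, this shows that phase $j$ determines $i$ digits. If $j=0$, we also have $z\equiv_1z'$ by (5), so (4) shows that phase $0$ determines $i+1$ digits.

Going backwards around the cycle $R$ times, we find that phase $0$ determines all $R$ digits. Let $E$ now be its exceptional set, and let $C$ be the union of the classes of the states $(0,z,k)$ with $z\in G^0\setminus E$. No state $(0,z',k')$ with $z'\in G^1\setminus E$ lies in $C$. Hence

$$U^0(C)-U^1(C)\ge1-2\mu(E\cap G^0)-2\mu(E\cap G^1)\ge\tfrac34.\qquad\square$$

It remains to let a policy find whichever phase has been changed substantially.

### 5.2 General MDPs

**Theorem 5.4.** *For all sufficiently large $n$ and all $\ell\le n^{0.9}$,*

$$\omega(n,\varepsilon)=\Theta\big(\Phi(\ln n/\ell)\big).$$

*Proof.* The upper bound is Theorem 4.2.

If $|A|=1$, allow any $L\ge1$. Otherwise allow $L=|A|^h$ with $h\ge1$, and identify the phases with the vertices of the de Bruijn digraph. Its vertices are the words of length $h$ over $A$, and an arc drops the first letter and appends a letter. This digraph has a Hamiltonian cycle (de Bruijn, 1946), along which we number the phases. Thus $a_0$ follows one arc out of each phase. Assign the other actions to the other arcs, and let each move to a uniform state of its target phase.

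In both cases, any given phase can be reached within $i$ steps from at least $\min(L,|A|^i)$ phases.

Let $U$ be uniform on the whole delay line. Add states $s,t$ with zero rewards and, for every action $a$,

$$P_s^a=\tfrac12U^0+\tfrac12U,\qquad P_t^a=\tfrac12U^1+\tfrac12U.$$

Couple $U^0$ with $U^1$ by flipping the highest digit of the first coordinate. Lemma 5.2 gives $d(s,t)\le c_T^{(R-2)L}$.

Consider any repair. If every phase has average change at most $\kappa$ under $a_0$, then Lemma 5.3 and (2) give

$$W(s)+W(t)\ge e_s^{a_0}+e_t^{a_0}\ge\tfrac38\ge\tfrac38(1-c_T)\Phi(1/L).$$

Otherwise some phase has average change above $\kappa$. Use the policy that follows a shortest path to this phase and then plays $a_0$. Its choices depend only on the phase, so a run started from $U$ arrives at a uniform state of the target phase, whatever its starting phase. If $T$ is the travel time, then

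$$\mathbb E\,c_T^{T}=(1-c_T)\sum_{i\ge0}c_T^i\Pr(T\le i)\ge(1-c_T)\Phi(1/L).$$

Hence $W(s)\ge\frac12c_T\kappa(1-c_T)\Phi(1/L)$. In either case, $\mathrm{rep}(s,t)=\Omega(\Phi(1/L))$.

Finally, take $R=\lfloor(\log_2n)/40\rfloor$, and let $L$ be the least allowed value with $c_T^{(R-2)L}\le\varepsilon$. Then $L=O(1+\ell/\ln n)$, so $\Phi(1/L)=\Omega(\Phi(\ln n/\ell))$. The number of states is $2+KL4^R=O(n^{0.95})$, which is at most $n$ for large $n$. □

Together, Theorems 4.2 and 5.4 locate the threshold at which closeness implies a cheap repair.

**Corollary 5.5.** *As $n\to\infty$, we have $\omega(n,\varepsilon_n)\to0$ if and only if $\ln(1/\varepsilon_n)/\ln n\to\infty$. This holds for every fixed number of actions, including one.*

### 5.3 Sparse MDPs

The factor $\ln\ell$ in Theorem 4.2 came from counting reachable states. It cannot be removed.

**Theorem 5.6.** *Suppose $c_T|A|>1$, and fix $b\ge4K$. As $\varepsilon\to0$,*

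$$\omega_b(\varepsilon)=\Theta\left(\left(\frac{\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}\right)^{\alpha}\right).$$

*Proof.* Again only the lower bound remains. Take $R=h\ge3$ and $L=|A|^h$, and let all actions act like $a_0$ on the delay line. Identify the phases with the words of $h$ actions in any way that assigns phase $0$ to $a_0\cdots a_0$.

Make $s$ and $t$ the roots of two trees of depth $h$, with zero rewards. Each step records the action taken and draws one more binary digit of each coordinate of $z$. The digits are uniform, except that the highest digit of the first coordinate is $0$ in the tree of $s$ and $1$ in the tree of $t$. The last step also draws $k$ uniformly and enters the delay line at $(j,z,k)$, where $j$ is the recorded word.

Every transition has at most $4K$ outcomes. Coupling the two trees by the same random choices and applying Lemma 5.2 gives $d(s,t)\le c_T^{(h-2)L}$.

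Consider any repair. If some phase has average change above $\kappa$ under $a_0$, play its word and then $a_0$. The two entry distributions average to the uniform distribution on that phase. Hence $W(s)+W(t)\ge2\kappa c_T^h$.

Otherwise $TV_\Pi(U^0,U^1)\ge3/4$ by Lemma 5.3. Play $a_0$ for $h$ steps. In $M$ this leads from $s$ and $t$ to $U^0$ and $U^1$. In $M'$ it leads to two distributions that agree on $\Pi$, because $s\sim t$ there.

Couple the runs of $M$ and $M'$ from $s$ so that they stay together as long as possible. The probability that they separate within $h$ steps is at most the expected sum of the first $h$ changes along the run in $M$, and hence at most $c_T^{-h}W(s)$. The same holds for $t$. It follows that $W(s)+W(t)\ge\frac34c_T^h$.

In both cases the cost is $\Omega(c_T^h)=\Omega(L^{-\alpha})$. Choose the least $h\ge3$ with $(h-2)|A|^h\ln(1/c_T)\ge\ell$. Then $d(s,t)\le\varepsilon$ and $h=\Theta(\ln\ell)$, and minimality gives $L=O(\ell/\ln\ell)$. □

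## 6 Illustration

Theorem 5.4 does not describe the limit $\varepsilon\to0$ with $n$ fixed. A small example shows what happens there.

Take states $0,\dots,n-1$, let all actions act alike, and fix $0<\theta\le1/2$. Every state jumps to a uniform state with probability $1/2$. Each state $i\ge2$ moves to $i-1$ with a further probability $\theta$. All remaining probability goes to state $0$. State $1$ has reward $\theta$, and the others have reward $0$.

By (1), $d(0,1)=c_R\theta$ and $d(0,i)\le c_T\theta\,d(0,i-1)$ for $i\ge2$. Therefore

$$d(0,n-1)\le c_R\theta(c_T\theta)^{n-2}.$$

Suppose a repair makes $0$ and $n-1$ bisimilar, and let $i\ge1$ be the least state in the class of $0$. If $i=1$, the original rewards of $0$ and $i$ differ by $\theta$. If $i\ge2$, their original probabilities of entering this class differ by $\theta$. By (2), $e_0^a+e_i^a\ge\theta$. The uniform jump then gives $\mathrm{rep}(0,n-1)\ge c_T\theta/n$.

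This example has the worst possible exponent.

**Theorem 6.1.** *Let $n\ge2$ and $\varepsilon=c_R\theta(c_T\theta)^{n-2}$, where $0<\theta\le1/2$. Then*

$$\frac{c_T\theta}{n}\le\omega(n,\varepsilon)\le\frac{4\theta}{1-c_T}.$$

*In particular, for fixed $n$, we have $\omega(n,\varepsilon)=\Theta(\varepsilon^{1/(n-1)})$ as $\varepsilon\to0$.*

*Proof.* The example gives the lower bound. The upper bound is in the second appendix. □

## 7 Conclusion

The bisimulation metric detects similarities that no exact bisimulation of a nearby model explains, even between states at polynomially small distance. Once the distance is superpolynomially small, clustering around random seeds finds such a model. Its worst-case cost is optimal up to a constant factor for $\varepsilon\ge\exp(-n^{0.9})$.

Three questions remain. We have not determined $\omega(n,\varepsilon)$ up to factors independent of $n$ when $\ell>n^{0.9}$. We have shown the sparse bound to be sharp only when $c_T|A|>1$ and $b$ exceeds an absolute constant, which leaves out deterministic MDPs. Finally, we have not tried to optimize the constants as $c_T\to1$.

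## Appendix: Proof of Lemma 5.1

Let $\Gamma$ be the list of eight maps

$$(u,v)\mapsto(u\pm1,v),\quad(u,v\pm1),\quad(u\pm v,v),\quad(u,v\pm u).$$

We use the expansion theorem of Margulis (1973) and Gabber and Galil (1981); see Lee (2013, Theorem 2.3) for these generators. It gives an absolute $c>0$ such that, for every $m\ge2$ and every real function $f$ of mean zero on $(\mathbb Z/m\mathbb Z)^2$,

$$\sum_{g\in\Gamma}\|f\circ g-f\|_2^2\ge c\,\|f\|_2^2.$$

Take $m=2^R$, with norms in $L^2(\mu)$. Let $Q$ be the operator that averages over these eight maps and eight copies of the identity. It is symmetric and positive semidefinite. For $f$ of mean zero,

$$\langle f,f-Qf\rangle=\tfrac1{32}\sum_{g\in\Gamma}\|f\circ g-f\|_2^2\ge\tfrac c{32}\|f\|_2^2.$$

So, for an absolute constant $\nu$, the operator $Q^\nu$ has norm at most $1/16$ on functions of mean zero. Let $g_1,\dots,g_K$ be the $K=16^\nu$ compositions over which $Q^\nu$ averages.

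These maps and their inverses are affine with integer coefficients, which gives the first property. If $\mu(E)\le1/8$ and $z\in N(E)$, then $(Q^\nu1_E)(z)-\mu(E)\ge1/8$. By Chebyshev's inequality,

$$\mu(N(E))\le64\,\|Q^\nu(1_E-\mu(E))\|_2^2\le\mu(E)/4.\qquad\square$$

## Appendix: Proof of Theorem 6.1

Adding isolated states if necessary, assume there are exactly $n$ states. The repair that we construct for the padded MDP gives a repair of the original with no larger changes: redirect any mass sent to an added state to an original state of the same block, which exists whenever the representatives below are chosen among original states where possible.

Let $l_1\le\dots\le l_{n-1}$ be the edge lengths of a minimum spanning tree of $(S,d)$. Put $l_n=\infty$ and $D_i=l_1+\dots+l_i$. Let $\Pi_i$ be the partition into components of the first $i$ edges. Its blocks have diameter at most $D_i$, and distinct blocks are at distance at least $l_{i+1}$.

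Let $i_0$ be the number of tree edges of length at most $\varepsilon$. We may assume $s\ne t$, so that $i_0\ge1$. Let $i\ge i_0$ be least such that $D_i\le2c_T\theta\,l_{i+1}$. It exists because $l_n=\infty$. For $i_0\le j<i$,

$$D_{j+1}<D_j\Big(1+\frac1{2c_T\theta}\Big)\le\frac{D_j}{c_T\theta}.$$

Also $D_{i_0}\le i_0\varepsilon\le2^{i_0-1}\varepsilon\le(c_T\theta)^{1-i_0}\varepsilon$. Hence

$$D_i\le(c_T\theta)^{2-n}\varepsilon=c_R\theta.$$

Let $\sigma$ send each block of $\Pi_i$ to one of its members, and apply Lemma 3.2. Rewards change by at most $D_i/c_R\le\theta$. If $i=n-1$, there is one block and no transition changes. Otherwise Lemma 3.3, with $U=S$ and $\beta=l_{i+1}$, bounds each transition change by $D_i/(c_Tl_{i+1})\le2\theta$.

Since $l_{i+1}>\varepsilon$, the states $s$ and $t$ share a block. Every change is at most $2\theta$, so $W\le2\theta/(1-c_T)$. □

## References

Calinescu, G., Karloff, H., & Rabani, Y. (2001). Approximation algorithms for the 0-extension problem. *SODA*.

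de Bruijn, N. G. (1946). A combinatorial problem. *Proc. Kon. Ned. Akad. Wetensch.*, 49.

Dean, T., Givan, R., & Leach, S. (1997). Model reduction techniques for computing approximately optimal solutions for Markov decision processes. *UAI*.

Fakcharoenphol, J., Rao, S., & Talwar, K. (2003). A tight bound on approximating arbitrary metrics by tree metrics. *STOC*.

Fatmi, S. Z., Kiefer, S., Parker, D., & van Breugel, F. (2026). On the continuity of the probabilistic bisimilarity distance. arXiv:2606.27209.

Ferns, N., Panangaden, P., & Precup, D. (2004). Metrics for finite Markov decision processes. *UAI*. arXiv:1207.4114.

Gabber, O., & Galil, Z. (1981). Explicit constructions of linear-sized superconcentrators. *J. Comput. System Sci.*, 22.

Givan, R., Dean, T., & Greig, M. (2003). Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147.

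Kiefer, S., & Tang, Q. (2021). Approximate bisimulation minimisation. *FSTTCS*. arXiv:2110.00326.

Larsen, K. G., & Skou, A. (1991). Bisimulation through probabilistic testing. *Information and Computation*, 94.

Lee, J. R. (2013). On expanders from the action of $GL(2,\mathbb Z)$. arXiv:1301.6296.

Margulis, G. A. (1973). Explicit constructions of concentrators. *Problemy Peredachi Informatsii*, 9.

Pippenger, N. (1985). On networks of noisy gates. *FOCS*.

Spork, T., Baier, C., Katoen, J.-P., Piribauer, J., & Quatmann, T. (2024). A spectrum of approximate probabilistic bisimulations. *CONCUR*. arXiv:2407.07584.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press.
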